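# How Rank Limits Shampoo's Held-Out Diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

Held-out gradients have recently been used to judge empirical second moments and the Shampoo preconditioners fitted to them. Two quantities are measured along the empirical eigenvectors: a *scale error* for the eigenvalues and a *gain error* for the preconditioner. We study how small they can be when the dimension $d$ and the number of gradients $N$ grow with $d/N\to\gamma\in(0,1)$.

Suppose the gradients are linear images of i.i.d. coordinates with twelve moments, and their second moment has bounded condition number. We find the sharp range, over all population spectra, of the locally averaged ratio $\rho$ of held-out to empirical scale at rank $xN$:
$$\Big(1-x+\sqrt{(1-x)(\gamma-x)}\Big)^{-2}\le\rho\le(1-\sqrt x)^{-2}.$$
Underestimation is therefore forced on exactly the bottom fraction $\gamma/(1+\gamma)$ of the spectrum.

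We then construct Gaussian gradients with an exactly Kronecker second moment on which every Kronecker preconditioner has gain error bounded away from zero in a fixed fraction of directions. At $\gamma=0.8$, the ratio used in the GPT-2 experiments, the absolute error there exceeds $0.107$. In a second Gaussian example at this ratio, all trace-power fits converge to the true second moment, yet their median gain error tends to $0.222$. This is twice the value reported for KL-Shampoo on GPT-2.

## 1 Introduction

Liu et al. (2026) compare the Frobenius (F), von Neumann (VN), square-root (SQ) and Kullback–Leibler (KL) variants of Shampoo using held-out gradients. On GPT-2, with $d/N=0.8$, leading empirical eigenvalues reproduce on fresh data, while tail eigenvalues are about ten times too small. They note that Marčenko–Pastur spreading does not account for this contrast.

They then use the held-out scales as targets for a preconditioner, with the goal of near-zero gain error over the whole spectrum. KL comes closest, with a median error near $0.10$, and they propose this error as a criterion for new designs. We ask:

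> *How much of these errors is imposed by the sample size, whatever the spectrum or the divergence?*

Both errors are measured along eigenvectors that depend on the sample. This affects the eigenvalues, and it also affects the score of a preconditioner that makes no estimation error. We therefore treat three questions.

- **(Q1)** *Which scale errors are possible at a given rank?*
- **(Q2)** *What gain error does a perfect fit receive?*
- **(Q3)** *Can some Kronecker preconditioner remove the gain error?*

Our answers hold in the limit $d/N\to\gamma\in(0,1)$.

- **(C1) The sharp range of the scale error.** In the i.i.d.-coordinate model of Section 2, we determine every attainable combination of rank, locally averaged scale error, and gain error of the true second moment. This gives sharp bounds at each rank. For spectra spread over many scales, the ratio $\rho$ approaches $(1-x)^{-2}$, which is near one at the top and large in the tail.
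- **(C2) The gain error of a perfect fit.** In the same model, this error is positive unless the limiting spectrum is flat. We give Gaussian Kronecker gradients for which every trace-power fit is consistent and has limiting median error $-\log_{10}(1-\gamma/2)$.
- **(C3) A lower bound for all Kronecker preconditioners.** For Gaussian gradients with a two-level Kronecker second moment, we prove an explicit error floor on a positive fraction of directions. It holds even if the preconditioner is chosen with knowledge of both the sample and the population.

**Table 1.** The results at $\gamma=0.8$.

| Quantity | Setting | Value |
|---|---|---|
| Fraction of the spectrum that must be underestimated | i.i.d. coordinates, local averages | $4/9$ |
| Gain error of the true second moment | i.i.d. coordinates, local averages | between $0$ and $0.35$ |
| Median gain error of every trace-power fit | Gaussian example | $0.222$ |
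| Absolute gain error of every Kronecker matrix, on a fixed fraction of directions | Gaussian example | above $0.107$ |

## 2 Background

**Notation.** Let $G\in\mathbb R^{m\times n}$ be a stochastic gradient, $g$ its row-wise vectorization, $d=mn$, and $C=\mathbb E[gg^\top]\succ0$. The empirical second moment $\widehat C$ of $N$ independent gradients has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and unit eigenvectors $u_i$.

**Held-out errors.** The held-out scale along $u_i$ is $h_i=u_i^\top Cu_i$. The scale error, and the gain error of a matrix $S\succ0$, are
$$\xi_i=\log_{10}(h_i/\lambda_i),\qquad e_i(S)=\tfrac12\log_{10}\big(h_i\,u_i^\top S^{-1}u_i\big).$$
Liu et al. estimate $h_i$ on independent splits of size $N$. For Gaussian gradients, this changes all the $h_i$ by factors $1+O_P(\sqrt{\log d/N})$, so we use the population values.

**Trace-power fits.** A trace-power fit with exponent $q\in\mathbb R$ is a matrix $L\otimes R$ whose positive-definite factors satisfy
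$$L=\frac{\sum_{j=1}^N G_jR^{q-1}G_j^\top}{N\operatorname{Tr}R^q},\qquad R=\frac{\sum_{j=1}^N G_j^\top L^{q-1}G_j}{N\operatorname{Tr}L^q}.\tag{1}$$
The exponents $2,1,\frac12,0$ give F, VN, SQ and KL.

**The proportional model.** In this model, $C^{-1/2}g$ has i.i.d. coordinates from a fixed law with mean zero, variance one and finite twelfth moment. We let $d/N\to\gamma\in(0,1)$. The eigenvalues of $C$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to $H$. We use three known facts.

1. The empirical spectrum of $\widehat C$ converges almost surely to a law $F$. Put
$$w(z)=1-\gamma-\gamma z\int\frac{dF(\ell)}{\ell-z}.$$
For $z\in\mathbb C^+$, the number $\zeta=z/w(z)$ is the unique solution in $\mathbb C^+$ of
$$z=\zeta\Big(1+\gamma\int\frac{t}{\zeta-t}\,dH(t)\Big)\tag{2}$$
(Marčenko and Pastur, 1967; Silverstein, 1995).

2. The function $w$ extends continuously to $(0,\infty)$, where $F$ has density $-\operatorname{Im}w(\lambda)/(\pi\gamma\lambda)$ (Silverstein and Choi, 1995).

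3. For each $\ell>0$, almost surely,
$$\frac1d\sum_{\lambda_i\le\ell}h_i\to\int_0^\ell\frac{\lambda\,dF(\lambda)}{|w(\lambda)|^2},\qquad \frac1d\sum_{\lambda_i\le\ell}u_i^\top C^{-1}u_i\to\int_0^\ell\frac{2\operatorname{Re}w(\lambda)-1+\gamma}{\lambda}\,dF(\lambda)$$
(Ledoit and Péché, 2011, Theorems 1.4 and 1.5 of the arXiv version).

**Profiles.** At a point $\lambda$ where $F$ has positive density, define
$$x=\gamma\big(1-F(\lambda)\big),\qquad \rho=\frac1{|w(\lambda)|^2},\qquad \Gamma=\frac{2\operatorname{Re}w(\lambda)-1+\gamma}{|w(\lambda)|^2}.\tag{3}$$
We say that $H$ *attains* the triple $(x,\rho,\Gamma)$. Here $x\in(0,\gamma)$ is the rank divided by $N$. When $h_i$ and $u_i^\top C^{-1}u_i$ are replaced by their limiting local averages, $\xi_i$ becomes $\log_{10}\rho$ and $e_i(C)$ becomes $\frac12\log_{10}\Gamma$.

Propositions 1–3 concern these profiles. Propositions 4 and 5 concern individual directions. Appendix A discusses earlier work.

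## 3 Scale Error at a Given Rank

We begin with Q1. The profiles depend on all of $H$ through the implicit equation (2). We eliminate $H$ by writing the rank as an average area.

### 3.1 The Attainable Region

For $y\ge0$, let $\pi A_\theta(y)$ be the area shared by the unit disc and the disc centered at $y$ whose boundary passes through $e^{\pm\mathrm i\theta}$.

**Proposition 1 (Attainable Ranks and Errors).** *Fix $\gamma\in(0,1)$. For $\rho>0$, write $W=\rho^{-1/2}$. In the proportional model, some $H$ attains $(x,\rho,\Gamma)$ if and only if $\Gamma\ge1$, the equation*
$$\cos\theta=\frac{1-\gamma+\Gamma W^2}{2W}\tag{4}$$
*has a solution $\theta\in(0,\pi/2)$, and*
$$A_\theta(W)\le x\le1-\frac{1-A_\theta(\Gamma W)}{\Gamma},\tag{5}$$
*with both inequalities strict when $\Gamma>1$.*

*Every such triple is attained by an $H$ with at most two atoms. Moreover $\Gamma<1/(1-\gamma)$, and $\Gamma=1$ exactly when $H$ is a point mass.*

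The proof is in Appendix B.1. A two-atom spectrum is realized by $C=L_\star\otimes I_n$ with $m\to\infty$. Assuming an exact Kronecker structure therefore does not shrink the region.

### 3.2 Sharp Bounds

**Proposition 2 (Scale Error at Each Rank).** *In the proportional model, every attained triple satisfies*
$$\frac1{\big(1-x+\sqrt{(1-x)(\gamma-x)}\big)^2}\le\rho\le\frac1{(1-\sqrt x)^2}.\tag{6}$$
*For each $x\in(0,\gamma)$, every value strictly between these bounds is attained at rank $x$ by a two-atom spectrum. In particular, $\rho\ge1$ at rank $x$ for every spectrum if and only if $x\ge\gamma/(1+\gamma)$.*

The proof is in Appendix B.2.

**Interpretation.** The upper bound does not involve $\gamma$. Leading eigenvalues cannot be badly underestimated, however close $d$ is to $N$. The lower bound increases with rank and reaches $(1-\gamma)^{-2}$ at the bottom of the spectrum, which is $25$ when $\gamma=0.8$. At no rank $x>0$ is overestimation forced.

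### 3.3 Spectra Spread over Many Scales

The bounds (6) allow strong overestimation at the top, as occurs for a flat spectrum. This effect disappears when no single scale holds much of the spectrum.

**Proposition 3 (Spread Spectra).** *In the proportional model, suppose $H([t,2t])\le\tau\le1$ for all $t>0$. Then $|w(\lambda)-(1-x)|\le17\sqrt\tau$ wherever $F$ has positive density. For fixed $\gamma$, as $\tau\to0$,*
$$\rho\to\frac1{(1-x)^2},\qquad \Gamma\to\Gamma_\star(x):=\frac{1+\gamma-2x}{(1-x)^2},\tag{7}$$
*uniformly in $x$ and $H$.*

The proof is in Appendix B.3.

> **Takeaway.** In the proportional model, tail underestimation is unavoidable. A widely spread spectrum is enough to make the leading scales reliable, with no assumption about the Hessian.

## 4 Gain Error of a Perfect Fit

We next consider Q2. The gain error multiplies an average of $C$ by an average of $S^{-1}$. An empirical eigenvector mixes population directions, so these averages do not cancel at $S=C$. By Proposition 1, the resulting profile is positive for every non-flat spectrum and is below $\frac12\log_{10}\frac1{1-\gamma}$. The next result exhibits this error in individual directions and for the fitted matrices themselves.

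**Proposition 4 (Consistent Fits with Nonzero Median Error).** *Let $m,n\to\infty$ with $d/N\to\gamma\in(0,1)$. There are Kronecker matrices $C$, with rapidly decaying eigenvalues, such that for $g\sim\mathcal N(0,C)$,*
$$\|C^{-1/2}SC^{-1/2}-I\|_{\rm op}\to0,\qquad \max_i\Big|e_i(S)-\tfrac12\log_{10}\Gamma_\star(i/N)\Big|\to0$$
*in probability. Both limits hold uniformly over $S=C$ and all trace-power fits with all real exponents. The median of $|e_i(S)|$ tends to $-\log_{10}(1-\gamma/2)$.*

The proof is in Appendix B.4.

**Interpretation.** At $\gamma=0.8$, the error rises from $0.128$ at the top to $0.349$ at the bottom, with median $0.222$. Multiplying the fit by $25/9$ only changes the learning rate. It nevertheless brings the absolute error below $0.066$ for $0.2\le x\le0.6$, which is half of the spectrum.

> **Takeaway.** The gain error can favor an overestimate over the exact second moment. A smaller value need not indicate a more accurate fit.

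## 5 A Floor for All Kronecker Preconditioners

Q3 asks whether a deliberately biased fit could reach zero error. Without structure it can, by taking $S=\sum_ih_iu_iu_i^\top$. With Kronecker structure it cannot in general, even when $C$ has that structure.

**Proposition 5 (Unavoidable Gain Error).** *Fix $\gamma\in(0,1)$ and*
$$0<\eta<\eta_\gamma:=\frac14\log_{10}\Big(1+\frac{(2\gamma)^{3/2}}{2-\gamma}\Big).$$
*There are constants $\varepsilon,\delta>0$, depending only on $\gamma$ and $\eta$, with the following property. Let $m,n\to\infty$ with $m$ even and $d/N\to\gamma$, and let*
$$g\sim\mathcal N(0,C),\qquad C=\operatorname{diag}(I_{m/2},\varepsilon I_{m/2})\otimes I_n.$$
*With probability tending to one, simultaneously for all $L,R\succ0$,*
$$\#\{i:\ |e_i(L\otimes R)|>\eta\}>\delta d.$$

The proof is in Appendix B.5. At $\gamma=0.8$, $\eta_\gamma=0.1072\ldots$

**Why the floor appears.** To give the correct gains on the lower half of the spectrum, $S^{-1}$ must be of order $1/\varepsilon$ on the weak population directions. A leading empirical eigenvector places mass of about $\varepsilon\gamma/(2\lambda_i)$ on those directions. Its squared gain thus contains a term of order one that varies with $\lambda_i$. A Kronecker matrix cannot follow the empirical eigenvectors closely enough to cancel this variation.

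**Scope and limitations.** The bound covers every divergence, averaging scheme and rescaling that produces a Kronecker matrix. Our $\delta$ is small, so Proposition 5 does not bound the median. We also do not claim that $\eta_\gamma$ is the largest floor over all spectra.

> **Takeaway.** When $N$ is proportional to $d$, no Kronecker method can guarantee vanishing gain error across the spectrum.

## 6 Comparison with the GPT-2 Measurements

Liu et al. report the median scale error in four regions of the spectrum. Table 2 places their values beside (6) and (7), evaluated at the midpoint of each region. No parameter is fitted. Real gradients need not follow our model, so the comparison is only indicative.

**Table 2.** Scale error at $\gamma=0.8$.

| Region | $x$ | Range from (6) | Limit (7) | Measured (AdamW / Shampoo checkpoints) |
|---|---|---|---|---|
| 0–10% | 0.04 | $[-0.52,\ 0.19]$ | 0.035 | 0.010 / 0.002 |
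| 10–40% | 0.20 | $[-0.35,\ 0.51]$ | 0.194 | 0.124 / 0.104 |
| 40–75% | 0.46 | $[0.03,\ 0.98]$ | 0.535 | 0.431 / 0.429 |
| 75–100% | 0.70 | $[0.65,\ 1.57]$ | 1.046 | 1.009 / 1.048 |

All measured values lie inside the range, and all are within $0.11$ of the limit (7).

Their large-sample gain errors on AdamW checkpoints are $0.98$ for F, $0.33$ for VN, $0.15$ for SQ and $0.10$ for KL. The value for F exceeds the profile of the true second moment for every spectrum in our model. The other three lie within the range of that profile, so this metric alone does not show which fit is closest to $C$. Our results do not bear on their recovery errors or training losses.

## 7 Conclusion

In the proportional model, we found the sharp range of the locally averaged scale error at every rank, including the rank beyond which underestimation is forced. Two Gaussian Kronecker examples show the limits of the gain error as a design target. In one, consistent fits keep a nonzero median error. In the other, no Kronecker matrix has vanishing error across the spectrum. The smallest median error that Kronecker preconditioners can guarantee remains open.

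## Appendix A Related Work

**Held-out scales.** The two diagnostics and the trace-power equations (1) come from Liu et al. (2026). Measuring scales on independent data was used earlier in covariance estimation (Bartz, 2016) and for mini-batch curvature (Tatzel et al., 2025).

**Eigenvector overlaps and shrinkage.** The closest earlier work is Ledoit and Péché (2011). For a given $H$, they compute the two local averages behind (3), and their formulas show that the optimal corrections for $C$ and $C^{-1}$ differ. The ratio $\rho$ is the nonlinear shrinkage factor of Ledoit and Wolf (2012). Lin and Pan (2024) and Ding et al. (2024) prove convergence for individual eigenvectors under regularity conditions, which we do not use.

These works evaluate or estimate the profile for a given spectrum. The extreme eigenvalues of a white sample covariance give the rank-independent bounds $(1+\sqrt\gamma)^{-2}\le\rho\le(1-\sqrt\gamma)^{-2}$, and Cauchy–Schwarz gives $\Gamma\ge1$. To our knowledge, the range over all spectra at a prescribed rank was not known.

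**Principal component regression.** The ratio $h_i/\lambda_i$ also determines the variance contributed by the $i$th principal component. Green and Romanov (2024) express the limiting variance as an integral of $\rho$. Hucker and Wahl (2022) bound the ratio by a constant at leading ranks under an effective-rank condition. Kim et al. (2026) bound the total variance up to constants. Proposition 2 gives two-sided bounds with sharp constants on the limiting contribution at each rank.

**Tools.** Identity (11) below is the standard logarithmic-potential, or Shannon-transform, formula (see Tulino and Verdú, 2004). The quadratic majorant in Appendix B.1 is the Markov–Krein method (Karlin and Studden, 1966). Appendix B.4 uses the infinitely dispersed limit of Takemura and Sheena (2005). Its consistency step is elementary, and Franks et al. (2026) give much finer guarantees for KL. The net and concentration bounds are standard (Vershynin, 2018).

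## Appendix B Proofs

### B.1 Proof of Proposition 1

**The area function.** For $\theta\in(0,\pi)$ and $y\ge0$, put
$$r(y)=|y-e^{\mathrm i\theta}|,\qquad \psi(y)=\arg(y-e^{-\mathrm i\theta})\in(0,\pi-\theta].$$
The common chord divides the intersection of the two discs into circular segments of areas $\theta-\sin\theta\cos\theta$ and $r^2(\psi-\sin\psi\cos\psi)$. Since $r\sin\psi=\sin\theta$ and $r\cos\psi=y-\cos\theta$,
$$\pi A_\theta(y)=\theta+r(y)^2\psi(y)-y\sin\theta.\tag{8}$$
Using $\psi'=-\sin\theta/r^2$, we obtain
$$\pi A_\theta'=2(y-\cos\theta)\psi-2\sin\theta,\qquad \pi A_\theta''=2\psi-\sin2\psi>0,\qquad \pi A_\theta'''=4\psi'\sin^2\psi<0.$$

For $y\le1$, both discs contain the disc with center $y$ and radius $1-y$. Hence, for all $y\ge0$,
$$(1-y)_+^2\le A_\theta(y)\le\min\{1,r(y)^2\}.\tag{9}$$
In particular, $A_\theta(0)=1$.

**Lemma 6 (Rank as an Average Area).** *A triple $(x,\rho,\Gamma)$ is attained if and only if there are $\theta\in(0,\pi)$ and a random variable $Y$, with compact support in $(0,\infty)$, such that*
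$$\gamma=\mathbb E\,r(Y)^2,\qquad x=\mathbb EA_\theta(Y),\qquad \rho=\frac1{(\mathbb EY)^2},\qquad \Gamma=\frac{\mathbb EY^2}{(\mathbb EY)^2}.\tag{10}$$
*The supports of $H$ and $Y$ are in bijection.*

*Proof.* Let $\lambda$ be a point of positive density, and write $w(\lambda)=We^{-\mathrm i\theta}$ with $W>0$ and $\theta\in(0,\pi)$. Then $\zeta=\lambda/w(\lambda)$ has argument $\theta$, and (2) holds at $\lambda$ by continuity. Let $\mu$ be the image of $\gamma H$ under $t\mapsto y=|\zeta|/t$. Dividing (2) by $|\zeta|$ gives
$$W=e^{\mathrm i\theta}+\int\frac{y-e^{\mathrm i\theta}}{r(y)^2}\,d\mu(y).$$

The imaginary part shows that $r^{-2}d\mu$ is a probability measure. Let $Y$ have this law. The real part then gives $W=\mathbb EY$. The total mass of $\mu$ is
$$\gamma=\mathbb E\,r(Y)^2=\mathbb EY^2-2W\cos\theta+1.$$
Together with (3), this proves all the identities in (10) except the one for $x$.

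For $z\in\mathbb C^+$, with $\zeta=z/w(z)$ and principal logarithms,
$$(1-\gamma)\log z+\gamma\!\int\!\log(z-\ell)\,dF(\ell)=(1-\gamma)\log\zeta+\gamma\!\int\!\log(\zeta-t)\,dH(t)+w-1.\tag{11}$$
Indeed, the left side has derivative $w/z$. By (2), the right side has derivative $w\zeta'/\zeta+w'$, which equals $w/z$ because $z=\zeta w$. The difference of the two sides vanishes as $z\to\mathrm i\infty$, since $w\to1$.

Take imaginary parts and let $z\to\lambda$. The left side tends to $\pi x$. Since $\arg(\zeta-t)=\theta+\psi(y)$, equation (8) gives
$$\pi x=\theta+\int\psi\,d\mu-W\sin\theta=\pi\,\mathbb EA_\theta(Y).$$

Conversely, suppose $\theta$ and $Y$ satisfy (10). Let $\gamma H$ be the image of $r(y)^2\,\mathbb P(Y\in dy)$ under $y\mapsto1/y$. At $\zeta_0=e^{\mathrm i\theta}$, the right side of (2) equals $\lambda:=\mathbb EY>0$.

That right side is a nonconstant analytic function of $\zeta$, so it is an open map. Thus there are $\zeta_j\to\zeta_0$ whose images $z_j$ lie in $\mathbb C^+$. Uniqueness in (2) gives $w(z_j)=z_j/\zeta_j$, and continuity gives $w(\lambda)=\lambda e^{-\mathrm i\theta}$. The density at $\lambda$ is therefore positive, and the first part of the proof returns the given $\theta$ and $Y$. ∎

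**Necessity.** Lemma 6 gives (4) and $\Gamma\ge1$, with equality exactly when $H$ is a point mass. By (4) and the arithmetic–geometric mean inequality,
$$1>\cos\theta\ge\sqrt{\Gamma(1-\gamma)}.$$
Hence $\theta<\pi/2$ and $\Gamma<1/(1-\gamma)$.

Jensen's inequality gives $x\ge A_\theta(W)$, strictly if $\Gamma>1$.

For the other bound, put $V=\Gamma W$. Let $Q$ be the quadratic that agrees with $A_\theta$ at $0$ and agrees with it to first order at $V$. For $y\ge0$, the interpolation remainder is
$$A_\theta(y)-Q(y)=\tfrac16A_\theta'''(y')\,y(y-V)^2\le0$$
for some $y'\ge0$. Equality holds only at $0$ and $V$.

The law $(1-\Gamma^{-1})\delta_0+\Gamma^{-1}\delta_V$ has the same first two moments as $Y$. Therefore
$$x\le\mathbb EQ(Y)=1-\Gamma^{-1}+\Gamma^{-1}A_\theta(V).$$
This is strict if $\Gamma>1$, because $Y$ is then positive and nonconstant.

**Sufficiency.** By (4), any $Y$ with mean $W$ and second moment $\Gamma W^2$ satisfies $\mathbb E\,r(Y)^2=\gamma$. If $\Gamma=1$, take $Y=W$.

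Otherwise put $v=(\Gamma-1)W^2$. For $s\in(0,W)$, let
$$Y_s=\begin{cases}W-s&\text{with probability }v/(v+s^2),\\ W+v/s&\text{with probability }s^2/(v+s^2).\end{cases}$$
This variable has the required moments. Since $A_\theta$ is bounded and continuous, $\mathbb EA_\theta(Y_s)$ is continuous in $s$. It tends to the left end of (5) as $s\to0$ and to the right end as $s\to W$. It therefore takes every value between them, and Lemma 6 supplies a two-atom $H$. ∎

### B.2 Proof of Proposition 2

**Lemma 7 (Area of a Crescent).** *Let $0<r<1$, $\kappa=1-r^2$ and $|y-1|\le r$. Let $\pi B(y)$ be the area of the part of the unit disc outside the disc with center $y$ and radius $r$. Then $B\ge\kappa$ and*
$$y\le B+\sqrt{B(B-\kappa)}.$$

*Proof.* Comparing areas gives $B\ge\kappa$, which settles the case $y\le\kappa$. For $y\in[\kappa,1+r]$, it suffices to prove
$$D(y):=B(y)-\frac{y^2}{2y-\kappa}\ge0,$$
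since this rearranges to $(y-B)^2\le B(B-\kappa)$.

The circles meet at $e^{\pm\mathrm i\vartheta}$, where $\cos\vartheta=\frac12(y+\kappa/y)$. As $y$ increases, the overlap decreases at a rate equal to the chord length $2\sin\vartheta$. With $s=1-\kappa/y\in[0,1)$, this gives
$$D'(y)=\frac2\pi\sin\vartheta-\frac{2s}{(1+s)^2}.$$

On $[\kappa,\sqrt\kappa]$ we have $0<\cos\vartheta\le1-s$, so $\sin^2\vartheta\ge s(2-s)$. Also $(2-s)(1+s)\ge2$ and $(1+s)^3\ge27s/4$. Hence
$$(2-s)(1+s)^4\ge\tfrac{27}2s\ge\pi^2s,$$
and $D'\ge0$ on this interval. Since $D(\kappa)=B(\kappa)-\kappa\ge0$, we have $D\ge0$ there.

On $[\sqrt\kappa,1+r]$, the term $\sin\vartheta$ decreases and $2s/(1+s)^2$ increases. Thus $D$ is concave. It is nonnegative because $D(\sqrt\kappa)\ge0$ and $D(1+r)=0$. ∎

**The bounds.** Write $k=1-\gamma$. By (5) and (9), $x\ge(1-W)_+^2$. Thus $W\ge1-\sqrt x$, which is the upper bound in (6).

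Apply Lemma 7 with $y=V=\Gamma W$ and $r=|V-e^{\mathrm i\theta}|$, so that $B=1-A_\theta(V)$. By (4),
$$\kappa=2V\cos\theta-V^2=\Gamma k\in(0,1).$$
By (5) and the lemma, $k\le B/\Gamma\le1-x$. Dividing the conclusion of the lemma by $\Gamma$ yields
$$W\le\frac B\Gamma+\sqrt{\frac B\Gamma\Big(\frac B\Gamma-k\Big)}\le1-x+\sqrt{(1-x)(\gamma-x)}=:W_+.$$
This is the lower bound in (6).

**Sharpness.** Fix $x\in(0,\gamma)$ and $W\in(1-\sqrt x,W_+)$. Then $|1-W|<\sqrt\gamma$. For small $\theta>0$, define $\Gamma$ by (4). As $\theta\to0$,
$$\Gamma\to\frac{2W-k}{W^2}>1,\qquad \Gamma W\to2-\frac kW,$$
and $A_\theta(y)\to(1-y)_+^2$ locally uniformly.

The left end of (5) tends to $(1-W)_+^2<x$. For the right end there are two cases.

- If $W\le k$, it tends to $\gamma>x$.
- If $W>k$, it tends to $1-W^2/(2W-k)$. This exceeds $x$, because the quadratic $y^2-(1-x)(2y-k)$ is negative at $y=k$ and its larger root is $W_+$.

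So (5) holds strictly for small $\theta$, and Proposition 1 supplies a two-atom spectrum.

Finally, $W_+\le1$ is equivalent to $(1-x)(\gamma-x)\le x^2$, that is, to $x\ge\gamma/(1+\gamma)$. ∎

### B.3 Proof of Proposition 3

Use $\mu$ from Lemma 6. Every interval $[y,2y]$ has $\mu$-mass at most $\tau$. Summing over dyadic intervals gives
$$\int_{y<1/2}y\,d\mu\le\tau,\qquad \mu([\tfrac12,2])\le2\tau,\qquad \int_{y>2}y^{-1}d\mu\le\tau.$$

Let $\sigma=|1-e^{\mathrm i\theta}|\le\sqrt2$, so that $r^2=(y-1)^2+y\sigma^2$. Splitting over these three ranges,
$$W=\int yr^{-2}\,d\mu\le8\tau+2\tau/\sigma^2.$$
Hence $W\sigma^2\le18\tau$. Proposition 2 gives $W\le2$, so $|w-W|=W\sigma\le6\sqrt\tau$.

By (10),
$$W-(1-x)=\int\frac{y-1+A_\theta(y)}{r(y)^2}\,d\mu.$$
By (9), the numerator is at most $y$ in absolute value when $y<1/2$, and at most $2r$ everywhere. The two outer ranges thus contribute at most $4\tau$ each. By Cauchy–Schwarz and $\int r^{-2}d\mu=1$, the middle range contributes at most $2\sqrt{2\tau}$.

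Therefore $|W-(1-x)|\le11\sqrt\tau$, and $|w-(1-x)|\le17\sqrt\tau$. The limits (7) follow from (3), since $1-x\ge1-\gamma$. ∎

### B.4 Proof of Proposition 4

**Product vectors.** For a symmetric $d\times d$ matrix $\Delta$, let $\|\Delta\|_\otimes$ be the supremum of $|f^\top\Delta f|$ over unit vectors $f=a\otimes b$. Apply the usual $\frac14$-net bound for quadratic forms first in $a$ and then in $b$. This gives a fixed set $\mathcal F$ of at most $9^{m+n}$ unit product vectors such that
$$\|\Delta\|_\otimes\le4\max_{f\in\mathcal F}|f^\top\Delta f|.\tag{12}$$

**All fits are consistent.** Let $C=L_\star\otimes R_\star$ and $M=C^{-1/2}\widehat CC^{-1/2}$. The law of $M$ does not depend on $C$. For a fixed unit vector, $Nf^\top Mf\sim\chi^2_N$. Since $m+n=o(N)$, equation (12) and a union bound give $\omega:=\|M-I\|_\otimes\to0$ in probability.

Write $X=(1\pm\omega)X'$ for $(1-\omega)X'\preceq X\preceq(1+\omega)X'$. The matrix $C^{1/2}$ preserves product vectors, so for all $a,b$,
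$$\frac1N\sum_j(a^\top G_jb)^2=(1\pm\omega)(a^\top L_\star a)(b^\top R_\star b).$$
Expand $R^{q-1}$ and $L^{q-1}$ in (1) in their eigenvectors. This gives
$$L=(1\pm\omega)\alpha L_\star,\qquad R=(1\pm\omega)\alpha'R_\star,$$
where $\alpha=\operatorname{Tr}(R_\star R^{q-1})/\operatorname{Tr}R^q$ and $\alpha'$ is defined symmetrically.

Taking the trace of the second relation against $R^{q-1}$ gives $1=(1\pm\omega)\alpha\alpha'$. For $\omega<1$, every fit therefore satisfies
$$\frac{(1-\omega)^2}{1+\omega}C\preceq L\otimes R\preceq\frac{(1+\omega)^2}{1-\omega}C.$$
This proves the first limit and reduces the second to the case $S=C$.

**The example.** Take
$$C=\operatorname{diag}(1,\varepsilon^n,\dots,\varepsilon^{(m-1)n})\otimes\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{d-1}).$$
Write $M=TT^\top$ with $T$ lower triangular, and let $t_j^\top$ be the rows of $T$. The vector $v_i=T^\top C^{1/2}u_i/\sqrt{\lambda_i}$ is the $i$th unit eigenvector of
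$$T^\top CT=\sum_j\varepsilon^{j-1}t_jt_j^\top.$$
It satisfies
$$h_i/\lambda_i=\|T^{-\top}v_i\|^2,\qquad \lambda_i\,u_i^\top C^{-1}u_i=\|Tv_i\|^2.$$

Fix $m,n,N$ and $M$, and let $\varepsilon\to0$. Let $\mathbf e_j$ denote the coordinate vectors. The sum of the first $i$ terms above has range $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_i)$, and its nonzero eigenvalues are at least a constant times $\varepsilon^{i-1}$. The remaining terms have norm $O(\varepsilon^i)$.

By the Davis–Kahan theorem, the leading $i$-dimensional eigenspace converges to that span, for every $i$. Hence $v_i\to\mathbf e_i$ up to sign, and
$$10^{2e_i(C)}\to\|T^{-\top}\mathbf e_i\|^2\,\|T\mathbf e_i\|^2.\tag{13}$$
For each $(m,n,N)$, choose $\varepsilon$ so small that the two sides of (13) differ by at most $1/d$ for all $i$, with probability at least $1-1/d$.

**The limiting error.** Bartlett's decomposition gives
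$$NT_{ii}^2\sim\chi^2_{N-i+1},\qquad N\|T\mathbf e_i\|^2\sim\chi^2_{N+d-2i+1}.$$
Row $i$ of $T^{-1}$ is $(-b_i^\top,1,0,\dots,0)/T_{ii}$. Here $b_i$ is the least-squares coefficient of the $i$th whitened coordinate on the preceding ones, and $\|b_i\|^2$ has the law of $\chi^2_{i-1}/\chi^2_{N-i+2}$.

Chi-squared tail bounds and a union bound now give, uniformly in $i$,
$$\|T\mathbf e_i\|^2=1+\gamma-2i/N+o_P(1),\qquad \|T^{-\top}\mathbf e_i\|^2=(1-i/N)^{-2}+o_P(1).$$
This proves the second limit.

The function $\Gamma_\star$ is increasing and greater than one on $[0,\gamma]$. The limiting median is therefore
$$\tfrac12\log_{10}\Gamma_\star(\gamma/2)=-\log_{10}(1-\gamma/2).\qquad∎$$

### B.5 Proof of Proposition 5

Put $p=d/2$. Let $\Pi_1$ and $\Pi_2$ project onto the first and last $p$ coordinates, so that $C=\Pi_1+\varepsilon\Pi_2$. For a symmetric matrix $K$, define its block average
$$\overline K=p^{-1}\operatorname{Tr}(K\Pi_1)\,\Pi_1+p^{-1}\operatorname{Tr}(K\Pi_2)\,\Pi_2.$$

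**Lemma 8 (Kronecker Matrices Act through Their Block Averages).** *Fix $\delta\in(0,\frac12)$ and a measurable $\varphi:\mathbb R\to[0,1]$. With probability tending to one, for all Kronecker $K\succ0$ and all index sets $J$ with $|J|\le\delta d$,*
$$\Big|\sum_{i\notin J}\varphi(\lambda_i)u_i^\top Ku_i-\sum_i\varphi(\lambda_i)u_i^\top\overline Ku_i\Big|\le c_0\sqrt{\delta\log(e/\delta)}\,\operatorname{Tr}K,$$
*where $c_0$ is an absolute constant.*

*Proof.* The eigenvalues of $\widehat C$ are almost surely distinct. For fixed $J$, let $P=\sum_{i\notin J}\varphi(\lambda_i)u_iu_i^\top$.

The law of $\widehat C$ is invariant under conjugation by $O(p)\times O(p)$. Hence $P$ has the same law as $OPO^\top$, where $O$ is an independent Haar element of that group. This conjugation preserves $\overline P$, and its average over $O$ is $\overline P$.

For a fixed unit vector $f$, the quantity $f^\top OPO^\top f$ is a function of two independent uniform points of the unit sphere in $\mathbb R^p$. It is $2$-Lipschitz in each. Concentration on the sphere gives
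$$\mathbb P\big(|f^\top(P-\overline P)f|>t\big)\le4e^{-cpt^2}.$$

Take a union bound over $\mathcal F$ and the at most $(e/\delta)^{\delta d}$ sets $J$. Since $m+n=o(d)$, equation (12) gives
$$\|P-\overline P\|_\otimes\le c_1\sqrt{\delta\log(e/\delta)}$$
for all $J$, with probability tending to one.

A Kronecker $K$ has an orthonormal basis of product eigenvectors. Also $\operatorname{Tr}(K\overline P)=\operatorname{Tr}(\overline KP)$. Therefore
$$|\operatorname{Tr}(KP)-\operatorname{Tr}(\overline KP)|\le\|P-\overline P\|_\otimes\operatorname{Tr}K.$$
Restoring the indices in $J$ to the second sum costs at most $\delta d\,\|\overline K\|_{\rm op}\le2\delta\operatorname{Tr}K$. ∎

**Choice of constants.** Let $\beta=\gamma/2$ and $\Theta=10^{2\eta}$. Let $\nu$ be the Marčenko–Pastur law of ratio $\beta$, whose edges are $\lambda_\pm=(1\pm\sqrt\beta)^2$. The hypothesis $\eta<\eta_\gamma$ says that
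$$\Theta^2<1+\beta(1-\beta)\big(\lambda_-^{-1}-\lambda_+^{-1}\big).$$

Choose nonzero Lipschitz functions $\varphi_\pm:\mathbb R\to[0,1]$, supported in $[\lambda_-,\lambda_+]$ near $\lambda_\pm$ respectively. Put
$$\ell_\pm=\frac{\int\varphi_\pm(\lambda)\lambda^{-1}\,d\nu}{\int\varphi_\pm\,d\nu}.$$
Take the supports close enough to the edges that
$$\Theta^2<1+\beta(1-\beta)(\ell_--\ell_+).\tag{14}$$

We will choose $\varepsilon$ small. Given $\varepsilon$, choose $\delta$ so that $\sqrt{\delta\log(e/\delta)}\le\varepsilon^2$. All estimates below hold on one event, not depending on $L$ or $R$, whose probability tends to one. Implied constants depend only on $\gamma$ and $\eta$. Terms that are $o_P(1)$ are absorbed into $O(\varepsilon)$.

**The leading eigenvectors.** Write $\widehat C=X^\top X$ with $X=[X_1,\sqrt\varepsilon X_2]$. Here $X_1$ and $X_2$ are independent $N\times p$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. Put $\Sigma_l=X_lX_l^\top$. The $p$ nonzero eigenvalues of $\Sigma_l$ have limiting law $\nu$, and their extremes converge to $\lambda_\pm$ (Bai and Silverstein, 2010).

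Let $v_i$ be the unit eigenvector of $XX^\top=\Sigma_1+\varepsilon\Sigma_2$ with eigenvalue $\lambda_i$. Then
$$\|\Pi_2u_i\|^2=\varepsilon\,v_i^\top\Sigma_2v_i/\lambda_i.$$
In particular, both $\|\Pi_1u_i\|^2$ and $h_i$ equal $1-O(\varepsilon)$ whenever $\lambda_i\ge\lambda_-$.

For $\varphi=\varphi_\pm$, we claim that
$$\frac1p\sum_i\varphi(\lambda_i)=\int\varphi\,d\nu+O(\varepsilon),\qquad \frac1{p\varepsilon}\sum_i\varphi(\lambda_i)\|\Pi_2u_i\|^2=\beta\int\frac{\varphi(\lambda)}\lambda\,d\nu+O(\varepsilon).\tag{15}$$
The first statement follows from Weyl's inequality.

For the second, let $\tilde\varphi(\lambda)=\varphi(\lambda)/\lambda$, extended by zero at the origin. The left side equals $p^{-1}\operatorname{Tr}[\Sigma_2\,\tilde\varphi(\Sigma_1+\varepsilon\Sigma_2)]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. The expression is therefore
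$$p^{-1}\operatorname{Tr}[\Sigma_2\,\tilde\varphi(\Sigma_1)]+O(\varepsilon).$$
Given $\Sigma_1$, the first term has mean $N^{-1}\operatorname{Tr}\tilde\varphi(\Sigma_1)$ and variance $O(p^{-2})$. This proves (15).

**The remaining eigenvectors.** Since $\Sigma_1$ has rank $p$, we have $\lambda_i=O(\varepsilon)$ for $i>p$. For small $\varepsilon$, these are exactly the eigenvalues in $[0,\lambda_-/2]$.

Write $u_i=(u_i',u_i'')$ in blocks. The first block of the eigenvector equation is
$$(X_1^\top X_1-\lambda_iI)u_i'=-\sqrt\varepsilon\,X_1^\top X_2u_i''.$$
With $E=(X_1^\top X_1)^{-1}X_1^\top X_2$, it follows that
$$\|u_i'\|^2\le\varepsilon(1+O(\varepsilon))\|Eu_i''\|^2\qquad(i>p).$$

Given $X_1$, the quantity $\|E\|_F^2/p$ has mean $N^{-1}\operatorname{Tr}(X_1^\top X_1)^{-1}$ and variance $O(p^{-2})$. That mean tends to $\beta/(1-\beta)$. Since $h_i=\|u_i'\|^2+\varepsilon\|u_i''\|^2$ and $\sum_{i>p}u_i''(u_i'')^\top\preceq I$, we obtain
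$$\frac1p\sum_{i>p}h_i\le\varepsilon\Big(\frac1{1-\beta}+O(\varepsilon)\Big).\tag{16}$$

**The contradiction.** Suppose that some $K=(L\otimes R)^{-1}$ satisfies
$$\Theta^{-1}\le h_i\,u_i^\top Ku_i\le\Theta\tag{17}$$
for all $i$ outside a set $J$ with $|J|\le\delta d$. Write $\overline K=a\Pi_1+(b/\varepsilon)\Pi_2$ with $a,b>0$. Let $\mathcal E$ denote any nonnegative term of size $O((1+a+b)\varepsilon)$. By the choice of $\delta$, the error in Lemma 8 is at most $p\,\mathcal E$.

Average (17) over $i\notin J$ with weights $\varphi_\pm(\lambda_i)$. Lemma 8 and (15) give
$$\Theta^{-1}-\mathcal E\le a+b\beta\ell_\pm\le\Theta+\mathcal E.\tag{18}$$
For small $\varepsilon$, the upper inequality implies $a+b=O(1)$. Hence $\mathcal E=O(\varepsilon)$.

Next apply Lemma 8 to the indicator of $[0,\lambda_-/2]$, and use $u_i^\top\overline Ku_i\le a+b/\varepsilon$. Then (17), Cauchy–Schwarz and (16) give
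$$b+O(\varepsilon)\ge\frac\varepsilon p\sum_{i>p,\ i\notin J}u_i^\top Ku_i\ge\frac{\varepsilon\,(p-|J|)^2}{\Theta\,p\sum_{i>p}h_i}\ge\frac{1-\beta}\Theta-O(\varepsilon).$$

Combining this with (18),
$$\Theta+O(\varepsilon)\ge(a+b\beta\ell_+)+b\beta(\ell_--\ell_+)\ge\frac{1+\beta(1-\beta)(\ell_--\ell_+)}\Theta-O(\varepsilon).$$
For small enough $\varepsilon$, this contradicts (14). ∎
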